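# Weighted Similarity Estimation in Adaptive Data Streams: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming recommender systems keep a small sketch of every user and estimate similarities from the sketches. The usual analysis gives polylogarithmic space per user, but it assumes that the data does not depend on the estimates. Recommendations are made in order to change what users do next, so we study the problem without this assumption.

Consider $m$ users, $n$ items, and a stream of additive updates and pairwise queries that may depend on all earlier answers. We prove that every algorithm estimating cosine similarity to additive error $\varepsilon\le 1/20$ needs $\Omega(m\sqrt n/\varepsilon)$ bits, provided that $n\ge C/\varepsilon^2$ and $m\ge C\varepsilon^2n^3$ for a constant $C$. The algorithm may be nonlinear, share its memory among users and use unlimited secret randomness. Two updates per entry suffice. For Pearson correlation, centered over all items, the bound holds even without deletions.

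We also give an algorithm for both measures that uses $m\sqrt n\cdot\mathrm{poly}(\varepsilon^{-1}\log T)$ bits for all $m$ and $n$, where $T$ bounds the stream length, the updates and the other parameters. Thus, for small constant $\varepsilon$, $m\ge Cn^3$ and polynomial $T$, feedback raises the space per user from polylogarithmic to $\sqrt n$, up to polylogarithmic factors. For a single pair of users, polylogarithmic space is known to suffice even under feedback.

**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords.** Cosine similarity; Pearson correlation; Sketching; Adversarial robustness; Space lower bounds

## 1. INTRODUCTION

Sketching is attractive for collaborative filtering because one short summary per user serves all pairs of users. Kutzkov, Ahmed and Nikitaki [19] obtained such summaries for cosine similarity and Pearson correlation from AMS sketches [2]. Each has $O(1/\varepsilon^2)$ counters, however many items there are, and can be maintained in real time.

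Real-time use creates a feedback loop. Estimates determine recommendations, and recommendations determine the next ratings. A dishonest participant can also choose ratings after watching the system. In both cases the input comes to depend on the hash functions, and the standard guarantee no longer applies. We ask how much memory per user is needed then. When users sufficiently outnumber items, the answer is about $\sqrt n$ bits.

**Related work.**

We use the model of adversarially robust streaming of Ben-Eliezer et al. [5]. Hardt and Woodruff [16] showed that linear sketches for the Euclidean norm can be broken by adaptive queries. Their result was extended to integer inputs [12], and the number of queries was reduced to nearly quadratic in the sketch size [1, 10]. These attacks concern a fixed linear sketch.

The restriction to linear sketches matters. Gribelyuk et al. [13] gave a nonlinear robust algorithm for the second moment that uses $\mathrm{poly}(\varepsilon^{-1}\log n)$ bits on polynomially long streams with deletions; see [14] for other moments. By polarization, their algorithm estimates the cosine similarity of one pair of users. Running it for every pair takes $\tilde O(m^2)$ bits at constant accuracy. The other general solutions are exact storage, with $\tilde O(mn)$ bits, and the privacy-based method of [17], with $\tilde O(m\sqrt Q)$ bits for $Q$ queries. The adaptive distance data structure of [8] does not use less space than exact storage. In view of [13], one might expect $\tilde O(m)$ bits to be achievable.

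Separations between adaptive and non-adaptive streaming that hold for all algorithms are known for a problem derived from adaptive data analysis [18] and for graph coloring [7]. A separation for a natural statistical estimation problem was asked for in [11], where one was proved for linear sketches.

Finally, $\sqrt n$ is the familiar cost of simultaneous protocols for equality without shared randomness [3, 4, 22]. It also appears in sketching by parties that have no shared secret [21]. Those lower bounds do not apply here, since our algorithm sees the whole stream and has as many secrets as it wants.

**Our contribution.**

- *A lower bound for all algorithms* (Theorem 1). For $\varepsilon\le1/20$, $n\ge C/\varepsilon^2$ and $m\ge C\varepsilon^2n^3$, robust estimation of either measure needs $\Omega(m\sqrt n/\varepsilon)$ bits. With more items and constant $\varepsilon$, the bound becomes $\Omega(m^{7/6})$. This is a polynomial separation of the kind sought in [11], with no linearity assumption.
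- *An algorithm with $\sqrt n\cdot\mathrm{poly}(\varepsilon^{-1}\log T)$ bits per user* (Theorem 2). It handles arbitrary adaptive updates and queries. For constant $\varepsilon$ and polynomial $T$, it matches Theorem 1 up to polylogarithmic factors.

The lower bound updates an entry twice. This is natural for play counts or corrected ratings, and AMS sketches support it. It lies outside the model of [19], in which a user rates an item at most once, and we claim no lower bound for that model.

**Organization of the paper.**

Section 2 fixes the model and the tools. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 discusses what remains open.

## 2. PRELIMINARIES

**Notation.**

We identify a user with her vector $u\in\mathbb Z^n$. The Euclidean norm is $\|\cdot\|$ and the all-ones vector is $\mathbf 1$. For matrices, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. Rounding and reduction modulo a number act entrywise. We set $\mathrm{sign}(0)=1$.

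**Similarity measures.**

Cosine similarity is $cos(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$. Pearson correlation is $cos(u-\bar u\mathbf 1,v-\bar v\mathbf 1)$, where $\bar u=\frac1n\sum_i u_i$. We center over all items, whereas [19] centers over the rated ones. The two definitions agree when all items are rated, as they are in Theorem 1.

**Hashing and probability.**

A *sketch* is a $k\times n$ matrix $A$ whose entries are $k$-wise independent and uniform in $\{\pm1/\sqrt k\}$. It is described by $O(k\log(kn))$ bits. We use three standard facts.

**Fact 1** ([9]). *There is a constant $C_0$ such that, for fixed $x,y\in\mathbb R^n$, $0<\gamma<1$, $p\ge1$ and $k\ge C_0p/\gamma^2$,*
$$\Pr\big[\,|\langle Ax,Ay\rangle-\langle x,y\rangle|>\gamma\|x\|\|y\|\,\big]\le2^{-p}.$$

**Fact 2** (Gaussian concentration and the maximal inequality [6]). *Let $X_j$ be at most $2^S$ functions of a standard Gaussian vector, each $\sigma$-Lipschitz. Then $\mathbf E\max_jX_j\le\max_j\mathbf EX_j+\sigma\sqrt{2S}$.*

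**Fact 3** (Price [23]). *Let $\|R\|_{op}\le1$ and $|\rho|<1$. Let $a,b\sim N(0,I_n)$ be jointly Gaussian with $\mathbf E[ab^\top]=\rho R$. For smooth $f$ with bounded derivatives,*
$$\frac{d}{d\rho}\mathbf Ef(a,b)=\sum_{i,j}R_{ij}\,\mathbf E\frac{\partial^2f}{\partial a_i\partial b_j}(a,b).$$

**Problem statement.**

Fix one of the two measures and a number $T\ge\max(m,n,1/\varepsilon)$. The $m$ user vectors start at zero. An adversary issues at most $T$ operations of two kinds.

1. An update $(u,i,\Delta)$ adds an integer $\Delta$, with $|\Delta|\le T$, to $u_i$.
2. A query $(u,v)$ asks for the current similarity of $u$ and $v$ to within $\pm\varepsilon$. If the similarity is undefined, any answer is correct.

The adversary sees the answers, but not the memory or the random bits of the algorithm. An algorithm is *robust* if, against every adversary, all its answers are correct with probability at least $2/3$. If the operations are fixed in advance, one sketch shared by all users achieves this with $O(m\varepsilon^{-2}\log^2T)$ bits.

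The median of a constant number of independent copies of a robust algorithm succeeds with probability $0.99$. Indeed, each copy can regard the others as part of the adversary.

In the lower bound we charge only for the memory kept between operations, and the algorithm may consult an unlimited secret random string for free. In the upper bound all stored random bits are counted.

## 3. A LOWER BOUND FOR SIMILARITY ESTIMATION IN ADAPTIVE STREAMS

We begin with an outline. A general algorithm can escape attacks on linear sketches by applying new hash functions to new data. We prevent this by first giving every user a large random mask. A later update removes the mask and leaves a Gaussian vector. This update is useless on its own, so the algorithm must rely on what it stored about the mask.

We then unmask random pairs of users, one pair at a time. Their vectors have cross-covariance $\rho R$, where $R$ has large trace. Correct answers must respond to $\rho$, and we can measure the response. By gradient descent on $R$ we move the correlation into directions where the response is weak.

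The main step is to show that such directions exist. With much less than $\sqrt n$ bits per user, the total response of the algorithm is negligible on some subspace of dimension at least $n/2$.

### 3.1 The adversary

Set
$$Q=\lfloor m/4\rfloor,\qquad \alpha=18\varepsilon,\qquad \kappa=\lceil20/\varepsilon\rceil,\qquad \Lambda=1000n.$$
We use $2Q$ *left* users and $2Q$ *right* users. The adversary maintains a matrix $R_t$ in the compact convex set
$$\mathcal R=\{R\in\mathbb R^{n\times n}:\ \|R\|_{op}\le1,\ \mathrm{tr}\,R\ge n/2\},$$
starting from $R_1=I$. It runs Mask and then Round for $t=1,\dots,Q$, as shown in Figure 1. For Pearson correlation the terms $-\kappa\Lambda\mathbf 1$ are omitted, which makes all updates nonnegative.

---

**Mask**

1. For each user $u$, draw $d_u$ uniformly from $[0,\Lambda)^n$ and draw $g_u\sim N(0,I_n)$.
2. Let $z_u=(d_u+g_u)\bmod\Lambda$. Add $\lfloor\kappa z_u\rfloor$ to $u$.

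**Round** $t$

1. Pick an unused left user $u_t$ and an unused right user $v_t$, uniformly and independently.
2. Draw $\chi_t$ uniformly from $\{0,1\}$. Draw $\rho_t$ uniformly from $[-\alpha,\alpha]$ if $\chi_t=1$, and from $\{-\alpha,\alpha\}$ otherwise.
3. Draw jointly Gaussian $a_t,b_t\sim N(0,I_n)$ with $\mathbf E[a_tb_t^\top]=\rho_tR_t$. Draw independent $\xi_t,\zeta_t\sim N(0,I_n)$.
4. Add $\lfloor\kappa((a_t+\xi_t-d_{u_t})\bmod\Lambda)\rfloor-\kappa\Lambda\mathbf 1$ to $u_t$.
5. Add $\lfloor\kappa((b_t+\zeta_t-d_{v_t})\bmod\Lambda)\rfloor-\kappa\Lambda\mathbf 1$ to $v_t$.
6. Query $(u_t,v_t)$. Let $s_t$ be the sign of the answer, and let $W_t=\chi_ts_t\,\xi_t\zeta_t^\top$.
7. Let $R_{t+1}$ be the point of $\mathcal R$ nearest to $R_t-W_t/\sqrt{nQ}$ in Frobenius norm.

*Figure 1: The adaptive adversary.*

---

The *coins* of round $t$ are $\chi_t,\rho_t,\xi_t,\zeta_t$ and a standard Gaussian vector in $\mathbb R^{2n}$. Multiplying this vector by the square root of the required covariance gives $(a_t,b_t)$. The coins are independent of the pairs, of the vectors $d_u,g_u$, and of the algorithm's random string.

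### 3.2 Theoretical analysis

Throughout this section, $\varepsilon\le1/20$ and $n\ge C/\varepsilon^2$ for a large constant $C$. We fix an algorithm that has $S$ bits of memory and success probability $0.99$. Let
$$x_t=a_t+\xi_t+g_{u_t},\qquad y_t=b_t+\zeta_t+g_{v_t}.$$
The proof uses two descriptions of the update in line 4, and likewise in line 5:
$$a_t+\xi_t-d_{u_t}\equiv x_t-z_{u_t}\pmod\Lambda.\tag{1}$$
The right side shows that the algorithm cannot tell the three summands of $x_t$ apart. The left side shows that, once the $d_u$ are fixed, the vectors $g_u$ affect the rounds only through the memory left by Mask.

Let $\mathcal F_t$ be generated by the algorithm's random string, all $z_u$, all pairs, the coins of the rounds before $t$, and the vectors $d_u,g_u$ of the users picked before round $t$. It determines $R_t$ and the memory at the start of round $t$.

Since $z_u$ is independent of $g_u$, the vectors $g_{u_t},g_{v_t},\xi_t,\zeta_t$ are independent standard Gaussians given $\mathcal F_t,\chi_t,\rho_t,a_t,b_t$. By (1), there is a function $f_t$ with values $\pm1$, determined by $\mathcal F_t$, such that
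$$s_t=f_t(x_t,y_t).\tag{2}$$

**Correct answers force a response.**

**Lemma 1.** *For every $t$, $\mathbf E\langle W_t,R_t\rangle\ge1/(4\alpha)$.*

*Proof.* First condition on $\chi_t=0$, and let $\sigma=\mathrm{sign}(\rho_t)$. Given $\mathcal F_t$ and $\rho_t$, both $x_t$ and $y_t$ have distribution $N(0,3I)$. The variable $\sigma\langle x_t,y_t\rangle$ has mean $\alpha\,\mathrm{tr}R_t\ge9\varepsilon n$ and variance $9n+\alpha^2\mathrm{tr}(R_t^2)\le10n$. By Chebyshev's inequality, for large $C$ the following hold together with probability $0.99$:
$$\sigma\langle x_t,y_t\rangle\ge8\varepsilon n,\qquad \|x_t\|^2,\|y_t\|^2\in[2n,4n],\qquad |\bar x_t|,|\bar y_t|\le\varepsilon/10.$$
In particular $\sigma\,cos(x_t,y_t)\ge2\varepsilon$.

The vectors $d_{u_t}$, $g_{u_t}$ and $a_t+\xi_t$ are independent. Suppose an entry of $d_{u_t}$ is farther from $0$ and $\Lambda$ than the absolute values of the corresponding entries of the other two. Then the two reductions modulo $\Lambda$ sum to the entry of $x_t$ plus $\Lambda$. The supposition fails with probability at most $4/\Lambda$ per entry, and so at most $0.01$ over the entries of both users.

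Outside these events, $u_t/\kappa$, centered in the case of Pearson correlation, lies within distance
$$2\sqrt n/\kappa+\varepsilon\sqrt n/10\le\varepsilon\|x_t\|/7$$
of $x_t$. The same holds for $v_t$ and $y_t$. Hence the queried similarity differs from $cos(x_t,y_t)$ by at most $4\varepsilon/7$, and a correct answer has sign $\sigma$. Given $\chi_t=0$, the algorithm errs with probability at most $0.02$. Therefore $\Pr[s_t=\sigma\mid\chi_t=0]\ge0.96$.

Let $\phi_t(\rho)$ be the expectation of $f_t(x_t,y_t)$ given $\mathcal F_t$ when $\rho_t=\rho$. We have shown that
$$\mathbf E[\phi_t(\alpha)-\phi_t(-\alpha)]\ge1.$$
Apply Fact 3 to the smooth function $(a,b)\mapsto\mathbf E[f_t(a+\xi_t+g_{u_t},\,b+\zeta_t+g_{v_t})\mid\mathcal F_t]$. Gaussian integration by parts in $\xi_t$ and $\zeta_t$ gives
$$\phi_t'(\rho)=\mathbf E[s_t\,\xi_t^\top R_t\zeta_t\mid\mathcal F_t,\rho_t=\rho].$$
Consequently,
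$$\mathbf E\langle W_t,R_t\rangle=\frac12\cdot\frac1{2\alpha}\,\mathbf E\int_{-\alpha}^{\alpha}\phi_t'(\rho)\,d\rho\ge\frac1{4\alpha}.\qquad\square$$

**The total response has a short description.**

Let $G$ and $H$ be the $2Q\times n$ matrices whose rows are the vectors $g_u$ of the left and the right users. Let $\omega$ consist of the algorithm's random string, all $d_u$, all pairs and all coins. Then $\omega$ is independent of $(G,H)$.

**Lemma 2.** *There is a $2Q\times2Q$ matrix $K$ with $\|K\|_F\le1$, determined by $\omega$ and the memory left by Mask, such that*
$$\mathbf E\Big\|\sum_{t=1}^QW_t-G^\top KH\Big\|_F\le3n\sqrt Q.$$

*Proof.* Let $V_t=\chi_ts_t\,g_{u_t}g_{v_t}^\top$. Exchanging $(\xi_t,\zeta_t)$ with $(g_{u_t},g_{v_t})$ preserves the conditional distribution given $\mathcal F_t$. By (2) it also preserves $s_t$. Hence $\mathbf E[W_t-V_t\mid\mathcal F_t]=0$.

Both $W_t$ and $V_t$ are determined by $\mathcal F_{t+1}$, and each has expected squared Frobenius norm at most $n^2$. Martingale differences are orthogonal, so
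$$\mathbf E\Big\|\sum_t(W_t-V_t)\Big\|_F\le2n\sqrt Q.\tag{3}$$

Next we average over the choice of the pair. At the start of round $t$, each side has $j_t=2Q-t+1>Q$ unused users. For unused $u$ and $v$, let $K_t(u,v)$ be $j_t^{-2}$ times the value that $\chi_ts_t$ would take if line 1 picked $(u,v)$. Set the other entries to zero. Then $\|K_t\|_F\le1/j_t$, so $K=\sum_tK_t$ satisfies $\|K\|_F\le1$.

No line of Round refers to $G$ or $H$. By induction on $t$, the memory left by Mask and $\omega$ determine every later memory state, every $R_t$ and every $K_t$.

Let $\mathcal G_t$ be generated by the random string, all $d_u$ and $g_u$, all coins, and the pairs of the rounds before $t$. Given $\mathcal G_t$, the pair $(u_t,v_t)$ is uniform among the unused pairs. Thus $\mathbf E[V_t\mid\mathcal G_t]=G^\top K_tH$. Since $\mathcal G_{t+1}$ determines $V_t$, orthogonality gives
$$\mathbf E\Big\|\sum_t(V_t-G^\top K_tH)\Big\|_F\le n\sqrt Q.$$
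Adding (3) proves the lemma. □

**A short description leaves a weak subspace.**

**Lemma 3.** *Let $\mathcal K$ be a fixed family of at most $2^S$ matrices of size $2Q\times2Q$ and Frobenius norm at most 1. Then*
$$\mathbf E\max_{K\in\mathcal K}\min_{R\in\mathcal R}\langle G^\top KH,R\rangle\le\sqrt{2Sn}+\frac{3S}{\sqrt n}.$$

*Proof.* Use the singular value decomposition to write $K=K'+K''$, where $K'$ keeps the $\lfloor n/2\rfloor$ largest singular values. Then $\|K''\|_F\le1$ and $\|K''\|_{op}\le\sqrt{2/n}$.

Let $P_K$ be the orthogonal projection onto the orthogonal complement of the column space of $G^\top K'$. Its trace is at least $n/2$, so $P_K\in\mathcal R$. It does not depend on $H$, and
$$\langle G^\top KH,P_K\rangle=\mathrm{tr}(P_KG^\top K''H)=\langle K''^\top GP_K,H\rangle.$$
Given $G$, this is a linear function of $H$ with mean zero and Lipschitz constant at most $\|K''^\top G\|_F$. By Fact 2, the expectation in the lemma is at most
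$$\sqrt{2S}\;\mathbf E\max_K\|K''^\top G\|_F.$$
The function $G\mapsto\|K''^\top G\|_F$ has mean at most $\sqrt n$ and is $\sqrt{2/n}$-Lipschitz. A second use of Fact 2 bounds its expected maximum by $\sqrt n+2\sqrt{S/n}$. □

**Theorem 1.** *There is a constant $C$ with the following property. Let $0<\varepsilon\le1/20$, $n\ge C/\varepsilon^2$, $m\ge C\varepsilon^2n^3$ and $T\ge Cmn$. Every robust algorithm for cosine similarity or Pearson correlation uses $\Omega(m\sqrt n/\varepsilon)$ bits.*

*This holds even if each entry receives at most two updates, of magnitude $O(n/\varepsilon)$, and each user occurs in at most one query. For Pearson correlation the updates may also be required to be nonnegative.*

*Proof.* The adversary of Figure 1 obeys these restrictions. We raise the success probability to $0.99$ at a constant cost in space, and let $S$ be the resulting number of bits.

Line 7 is online gradient descent [25] with step $\eta=1/\sqrt{nQ}$. Projection onto $\mathcal R$ does not increase the distance to any $R\in\mathcal R$, so
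$$\|R_{t+1}-R\|_F^2\le\|R_t-R\|_F^2-2\eta\langle W_t,R_t-R\rangle+\eta^2\|W_t\|_F^2.$$
Moreover, $\|I-R\|_F^2=n-2\,\mathrm{tr}R+\|R\|_F^2\le n$. Summing over $t$, we obtain in every execution
$$\sum_t\langle W_t,R_t\rangle\le\min_{R\in\mathcal R}\Big\langle\sum_tW_t,R\Big\rangle+\frac n{2\eta}+\frac\eta2\sum_t\|W_t\|_F^2.$$
The last two terms have total expectation at most $n^{3/2}\sqrt Q$.

Since $\|R\|_F\le\sqrt n$ on $\mathcal R$, Lemma 2 lets us replace $\sum_tW_t$ in the minimum by $G^\top KH$, at an expected cost of at most $3n^{3/2}\sqrt Q$. Given $\omega$, the matrix $K$ lies in a family of at most $2^S$ matrices, one for each memory state. This family does not depend on $(G,H)$, so Lemma 3 applies. Together with Lemma 1,
$$\frac Q{4\alpha}\le4n^{3/2}\sqrt Q+\sqrt{2Sn}+\frac{3S}{\sqrt n}\le5n^{3/2}\sqrt Q+\frac{4S}{\sqrt n}.$$
The second step uses $\sqrt{2Sn}\le S/\sqrt n+n^{3/2}/2$.

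For large $C$ we have $Q\ge1600\alpha^2n^3$, and hence $5n^{3/2}\sqrt Q\le Q/(8\alpha)$. It follows that $S\ge Q\sqrt n/(32\alpha)$. □

**Corollary 1.** *Fix $\varepsilon\le1/20$. For all sufficiently large $m$ and $n$, and $T\ge Cmn$, robust estimation of either measure needs $\Omega(m\cdot\min\{\sqrt n,\ m^{1/6}\})$ bits.*

*Proof.* Run the adversary on $\min\{n,\lfloor(m/(C\varepsilon^2))^{1/3}\rfloor\}$ of the items. For cosine similarity, leave the other entries at zero. For Pearson correlation, set them to $\kappa\Lambda$ during Mask. This amounts to padding $x_t$ and $y_t$ with zeros, which only reduces the effect of centering in Lemma 1. □

### 3.3 Comparison to previous work

Lemma 1 is a fingerprinting argument in the sense of [15, 24]. Correlating answers with Gaussian noise is also the basis of the attacks in [1, 10, 16]. The closest is that of Cohen and Stemmer [10], who steer the covariance of their queries by online learning. Hiding an input behind a large random vector is familiar from reductions of streaming algorithms to linear sketches [20].

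In [10] the hard covariance is constructed from the sketch matrix. Our algorithm has no such matrix, and by [13] a robust algorithm cannot in general be replaced by a linear one. Lemmas 2 and 3 supply the missing object: they construct a hard covariance from the memory bound alone.

## 4. ROBUST SIMILARITY ESTIMATION WITH SQUARE-ROOT SPACE

Given a sketch $A$ and the vector $Az$, we can compute any entry of $\hat z=A^\top Az$. We call $\hat z$ a *proxy* of $z$. For a unit vector, the error $\hat z-z$ has length about $\sqrt{n/k}$. Two independent errors, however, have inner product only about $\sqrt n/k$. So for $k\gg\sqrt n$, users can be compared without sharing any randomness.

Two difficulties remain. A user's vector changes adaptively, and repeated queries reveal the error of her proxy.

We address both with the method of Gribelyuk et al. [13]. An old sketch is used only to correct a younger structure, and each correction makes geometric progress. Corrections are therefore rare enough for a union bound over computation paths [5]. The new obstacle is that we can learn only from proxies, which are about $n^{1/4}$ times longer than the vectors they represent. We learn from batches of about $\sqrt n$ proxies, in which the errors cancel.

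### 4.1 Algorithm

It suffices to treat cosine similarity when an update adds an integer vector of length at most $T^2$. For Pearson correlation we turn $(u,i,\Delta)$ into the addition of $\Delta(ne_i-\mathbf 1)$, where $e_i$ is the $i$-th unit vector.

Let $L=\lceil3\log_2T\rceil+10$. Let $\lambda$ and $\delta$ be the largest powers of two with
$$\lambda\le\frac1{20L},\qquad\delta\le\frac{\varepsilon}{2^{14}L^3}.$$
Let $b$ be the power of two in $[\sqrt n,2\sqrt n)$. Put $J=32/\delta^2+2$ and $F=C_1L^3$. Let $k$ be the least power of four above $C_2\sqrt n\,L/\delta^4$. Here $C_1$ and then $C_2$ are sufficiently large integer constants.

**Reserved sketches.**

No vector of dimension $n$ is stored explicitly. While a vector is still zero, we draw a stock of independent *reserved* sketches for it, and we maintain its images under them by linearity. A reserved sketch has no influence on the execution until it is *released*. Each is released at most once, for a single purpose.

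**Atoms.**

Each user is represented as a combination of at most $L$ fixed vectors, called *atoms*. To create an atom from a vector $r$, we release three sketches.

- The first, $A$, determines the power of two $\nu\in[2\|Ar\|,4\|Ar\|)$. The atom is $y=r/\nu$, with coefficient $\nu$. If $Ar=0$, no atom is created.
- The second gives the *public proxy* $\hat y$, which need not stay hidden.
- The third gives a *secret proxy* of $y$. It is handed to a new guard of height $L$, defined below.

Atoms are numbered in order of creation.

For a user $u$ we maintain vectors $c_0,\dots,c_L$, initially zero. Between operations $c_0=0$ and $c_L=u$. Thus $u=\sum_{\ell=1}^Lr_\ell$, where $r_\ell=c_\ell-c_{\ell-1}$. Level $\ell$ holds an atom for $r_\ell$.

An *epoch* of level $\ell$ lasts for $2^\ell$ updates of the user, and starts with $c_\ell=c_{\ell-1}=0$. At that moment the level releases a new *test sketch* $B_\ell$ and reserves $3(F+1)$ further sketches. Each of these is applied to both $c_\ell$ and $c_{\ell-1}$. The update procedure is in Figure 2.

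**Guards.**

A *guard* for a fixed vector $z$ holds a secret proxy $\hat z$. When asked about an atom $y$, it estimates $\langle z,\hat y\rangle$. Write $q(y)$ for $\langle\hat z,\hat y\rangle$ rounded to a nearest multiple of $\delta$.

A guard of height 0 answers one question with $q(y)$ and then expires. We count this answer as an alarm.

A guard of height $h\ge1$ has two vectors $w$ and $g$, initially zero, with $2J$ reserved sketches applied to both. The vector $w$ is its current guess for $z$. It also has a list, initially empty. It works in $J$ *phases* and then expires. Each phase begins by releasing a sketch, which gives a secret proxy of $w$, and creating a *child* guard of height $h-1$ for the current $w$. The child is discarded when the phase ends. We put $\beta_h=2-h/L$.

---

**Update** (the $t$-th update of a user)

1. Add the update to each of $c_0,\dots,c_L$.
2. Let $2^j$ be the largest power of two dividing $t$. Set $c_0,\dots,c_j$ to zero. At levels $1,\dots,j$, discard the atoms and start new epochs.
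3. For $\ell=L,\dots,1$: while $\|B_\ell c_{\ell-1}\|>(1+4\lambda)\|B_\ell c_\ell\|+\lambda$, level $\ell$ *fires*. A firing multiplies $c_0,\dots,c_{\ell-1}$, and the coefficients of the atoms below level $\ell$, by $1-\lambda$.
4. At level $\ell=j+1$ and at every level $\ell$ that fired, replace the atom by one created from $r_\ell$.

**Ask** (a guard of height $h\ge1$, about an atom $y$)

1. If $y$ is on the list, return the answer stored with it.
2. Let $p$ be the child's answer about $y$.
3. If $|q(y)-p|\le5h\delta$, the answer is $p$. Otherwise there is an *alarm*: the answer is $q(y)$, the number of $y$ is listed together with $q(y)$, and $\mathrm{sign}(q(y)-p)\,\hat y/b$ is added to $g$.
4. If the list has $b$ entries, take a *step*. Add $\delta g/8$ to $w$, set $g=0$ and empty the list. Release a sketch $A$, and while $\|Aw\|>\beta_h+1/(2L)$, multiply $w$ by $1-\lambda$.
5. If a step was taken or the child has expired, end the phase. Return the answer.

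**EstimateCosine** (users $u,v$)

1. To estimate the inner product of two atoms, ask the guard of the older one about the younger one. For an atom with itself, ask its own guard.
2. Expand $\langle u,v\rangle$, $\langle u,u\rangle$ and $\langle v,v\rangle$ in atoms to obtain estimates $Z_{uv}$, $Z_{uu}$ and $Z_{vv}$.
3. Return $Z_{uv}/\sqrt{Z_{uu}Z_{vv}}$, or 0 if this is undefined.

*Figure 2: Similarity estimation under feedback.*

---

To bound its space in every execution, the algorithm aborts in three cases: a level would fire more than $F$ times in an epoch, the loop in a step would run more than $2/\lambda$ times, or some $|q(y)|$ exceeds $9\sqrt n$. It also aborts if a guard of height $L$ expires. The total number of released sketches, atoms, tests and calls to Ask is then at most $N=O(TL^4)$.

### 4.2 Theoretical analysis

Only the first lemma involves probability.

**Lemma 4.** *Against any adversary, with probability at least $2/3$ the following hold until the execution ends or aborts.*

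*(a) Every length $\|Ac\|$ computed by the algorithm, including those computed with test sketches, lies between $(1-\lambda)\|c\|$ and $(1+\lambda)\|c\|$.*

*(b) Every proxy satisfies $\|\hat z-z\|^2\le\sqrt n\,\|z\|^2$. Any two proxies made with different sketches satisfy $|\langle\hat z-z,\hat z'-z'\rangle|\le\frac\delta8\|z\|\|z'\|$.*

*(c) If the atom $y'$ is $y$ or is older than $y$, then the public proxy of $y$ satisfies $|\langle y',\hat y-y\rangle|\le\delta\|y'\|\|y\|$.*

*(d) Every secret proxy $\hat z$ and every atom $y$ satisfy $|\langle\hat z-z,y\rangle|\le\frac\delta2\|z\|\|y\|$.*

*Proof.* Fix the adversary's random bits. Since reserved sketches do not influence the execution, we may analyze an equivalent process that stores all vectors explicitly. It draws independent sketches $A_1,\dots,A_N$ and hands them out in order of release.

Every sketch other than a test sketch is released for a vector that the earlier sketches determine. Its images are used only for multiples of that vector. Fact 1 therefore gives (c), and gives (a) for these sketches.

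For (b), put $\gamma^2=\delta/(8\sqrt n)$. Apply Fact 1 to $z$ and each $e_i$, which gives $\|\hat z-z\|\le\gamma\sqrt n\|z\|$. Apply it also to $z$ and the error of each earlier proxy. This bounds the inner product of the two errors by $\gamma^2\sqrt n\|z\|\|z'\|$.

So far we have used $2^{O(L)}$ events. A union bound needs $k$ of order $L(\lambda^{-2}+\delta^{-2}+\sqrt n/\delta)$, and our $k$ is large enough.

It remains to treat test sketches and (d). Fix $j$ and condition on all $A_i$ with $i\ne j$. This fixes the purpose of $A_j$, and also the vector $z$ if $A_j$ gives a secret proxy. Define the *record* of $A_j$ as follows.

- For a test sketch, it lists the tests at which the level fires. There are at most $F$ of them, so there are $2^{O(FL)}$ possible records.
- For a secret proxy, it lists the calls at which the guard raises an alarm, with the values $q(y)$. A phase has at most $b$ alarms, and each value is one of $O(\sqrt n/\delta)=2^{O(L)}$ numbers. So there are $2^{O(bJL)}$ possible records.

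The sketch $A_j$ influences the execution only through its record, or by an abort that cuts the execution short. Hence each possible record determines, without reference to $A_j$, a list of at most $2N$ tested vectors and at most $N$ atoms. The vectors of the actual execution occur on one of these lists.

Apply Fact 1 to all vectors on all lists, and take a union bound over $j$ as well. This needs $k$ of order $FL/\lambda^2=O(L^6)$ for test sketches and of order $bJL/\delta^2=O(\sqrt n\,L/\delta^4)$ for secret proxies. Both conditions hold when $C_2$ is large. □

From now on we assume (a)–(d).

**Lemma 5.** *No level needs to fire more than $F$ times in an epoch. Every atom has length at most 1. Between operations, every user $u\ne0$ satisfies $u=\sum_\ell\nu_\ell y_\ell$, where the $y_\ell$ are her atoms and the coefficients satisfy $\sum_\ell\nu_\ell\le24L\|u\|$.*

*Proof.* Suppose level $\ell$ fires, and write $c=c_{\ell-1}$ and $r=c_\ell-c$. By (a),
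$$(1+\lambda)\|c\|>(1+4\lambda)(1-\lambda)\|c_\ell\|+\lambda.$$
Hence $\|c_\ell\|\le(1-\lambda)\|c\|$ and $\|c\|\ge\lambda/2$. In particular, $\lambda^2/2\le\|r\|\le2\|c\|$.

The firing replaces $r$ by $r'=r+\lambda c$, and $\langle r',c\rangle=\langle c_\ell,c\rangle-(1-\lambda)\|c\|^2\le0$. Therefore
$$\|r'\|^2\le\|r\|^2-\lambda^2\|c\|^2\le(1-\lambda^2/4)\|r\|^2.$$

Line 1 of Update leaves $r_\ell$ unchanged, and so do firings below level $\ell$. Firings above level $\ell$ multiply it by $1-\lambda$. Inside an epoch, $\|r_\ell\|$ can therefore increase only once, when $c_{\ell-1}$ is reset at the midpoint. It never exceeds $2T^3$. The number of firings in an epoch is thus $O(\lambda^{-2}\log(T/\lambda))$, which is at most $F$. So an epoch creates at most $F+1$ atoms at its level, and the reserved sketches suffice.

When the loop of level $\ell$ stops, (a) gives
$$\|c_{\ell-1}\|\le(1+7\lambda)\|c_\ell\|+2\lambda.$$
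The loops of lower levels change neither vector. A nonzero integer vector has length at least 1, so for all $\ell$,
$$\|c_\ell\|\le e^{7\lambda L}(\|u\|+2\lambda L)\le2\|u\|.$$
Thus $\|r_\ell\|\le4\|u\|$.

When an atom is created from $r$, (a) gives $\|r\|\le\nu\le6\|r\|$, and $Ar=0$ only if $r=0$. Until the atom is replaced or discarded, $r_\ell$ and its coefficient are multiplied by the same factors. Hence $\nu_\ell\le24\|u\|$ at every level. □

**Lemma 6.** *Consider a guard of height $h\le L$ for a vector $z$ with $\|z\|\le\beta_h$. Each of its answers about an atom $y$ is within $(5h+2)\delta$ of $\langle z,\hat y\rangle$. It does not expire before answering $2^h$ questions. Neither it nor its descendants exceed the limits on $|q(y)|$ and on the loop in a step.*

*Proof.* We have $\|z\|\le2$ and $\|y\|\le1$. By (b) and (d),
$$|q(y)-\langle z,\hat y\rangle|\le\frac\delta2+|\langle\hat z-z,y\rangle|+|\langle\hat z-z,\hat y-y\rangle|\le2\delta.\tag{4}$$
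By (b), we also have $|q(y)|\le2(1+n^{1/4})^2+\delta\le9\sqrt n$. This settles $h=0$. Let $h\ge1$ and proceed by induction.

*The child.* At the end of a step, (a) gives
$$\|w\|\le\frac{\beta_h+1/(2L)}{1-\lambda}\le\beta_{h-1}.$$
So every child satisfies the hypothesis of the lemma, and its answer $p$ is within $(5h-3)\delta$ of $\langle w,\hat y\rangle$.

*Accuracy.* Every answer is within $5h\delta$ of $q(y)$. This includes stored answers, because $z$ and both proxies are fixed. Now apply (4).

*Number of steps.* At an alarm, put $\sigma=\mathrm{sign}(q(y)-p)$. Then
$$\sigma\langle z-w,\hat y\rangle>5h\delta-2\delta-(5h-3)\delta=\delta.$$
The vector $w$ is constant between steps. So at a step we have $g=\frac1b\sum_{i=1}^b\sigma_i\hat y_i$ and $\langle z-w,g\rangle\ge\delta$. Line 1 of Ask ensures that the atoms $y_i$ are distinct. By (b),
$$\Big\|\frac1b\sum_i\sigma_i(\hat y_i-y_i)\Big\|^2\le\frac{\sqrt n}b+\frac\delta8\le2.$$
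Thus $\|g\|^2\le(1+\sqrt2)^2\le8$, and $w'=w+\delta g/8$ satisfies
$$\|z-w'\|^2\le\|z-w\|^2-\frac{\delta^2}4+\frac{\delta^2}8=\|z-w\|^2-\frac{\delta^2}8.$$

Since $\|w'\|\le3$, the loop in line 4 runs at most $2/\lambda$ times. If it runs at all, its result has length at least
$$\frac{1-\lambda}{1+\lambda}\Big(\beta_h+\frac1{2L}\Big)\ge\beta_h\ge\|z\|.$$
The result is then the projection of $w'$ onto a ball that is centered at the origin and contains $z$. So the loop does not increase the distance to $z$. Initially $\|z-w\|^2\le4$, and hence there are at most $32/\delta^2=J-2$ steps.

*Lifetime.* If the guard expires, at least two of its $J$ phases ended because the child expired. Each of these contained at least $2^{h-1}$ questions. □

**Theorem 2.** *For all $m$, $n$, $0<\varepsilon<1$ and $T\ge\max(m,n,1/\varepsilon)$, there is a robust one-pass algorithm for cosine similarity, and one for Pearson correlation, that uses $m\sqrt n\cdot\mathrm{poly}(\varepsilon^{-1}\log T)$ bits. Each operation takes time polynomial in $n$, $1/\varepsilon$ and $\log T$.*

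*Proof.* Assume the event of Lemma 4. Atoms have length at most $\beta_L=1$, so Lemma 6 applies to their guards. Each of these is asked at most $3L^2T<2^L$ questions and never expires. By Lemmas 5 and 6, the algorithm does not abort.

By Lemma 6 and (c), the inner product of two atoms is estimated to within $(5L+3)\delta\le6L\delta$. For nonzero $u$ and $v$, Lemma 5 gives
$$|Z_{uv}-\langle u,v\rangle|\le6L\delta\,(24L)^2\|u\|\|v\|\le\frac\varepsilon4\|u\|\|v\|.$$
The same bound applies to $Z_{uu}$ and $Z_{vv}$. The ratio in line 3 of EstimateCosine therefore has error at most $(\varepsilon/2)/(1-\varepsilon/4)\le2\varepsilon/3$. It is enough to evaluate it to within $\varepsilon/3$.

We now bound the space. A user has $O(LF)$ sketches at her levels and at most $L$ atoms. Each atom has a chain of $L+1$ guards. A guard holds $O(J)$ sketches and a list of at most $b$ entries. Each sketch needs its seed and $O(k)$ numbers.

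All stored images and coefficients are dyadic rationals with $\mathrm{poly}(L/\delta)$ bits, so the arithmetic can be exact. Indeed, between two resets a vector $c_\ell$ is multiplied by $1-\lambda$ at most $LF$ times. The vectors of a guard are combinations of public proxies only, and undergo at most $2J/\lambda$ such multiplications. Bit lengths therefore do not accumulate along a chain of guards.

Finally, $A\hat y$ and $\langle\hat z,\hat y\rangle$ are computed by generating the proxies one entry at a time. This takes polynomial time and $O(k)$ numbers of working space. The total space is $k\cdot\mathrm{poly}(L/\delta)=\sqrt n\cdot\mathrm{poly}(\varepsilon^{-1}\log T)$ bits per user. □

The two theorems together give the square-root law.

**Corollary 2.** *Fix $0<\varepsilon\le1/20$, and let $m\ge Cn^3$ and $Cmn\le T\le n^{O(1)}$. Up to factors polylogarithmic in $n$, the space complexity of robustly estimating cosine similarity or Pearson correlation is $m\sqrt n$ bits. If the operations are fixed in advance, $O(m\log^2n)$ bits suffice.*

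## 5. CONCLUSIONS

Small per-user sketches work because all users share secret randomness. With enough users, feedback removes this advantage from every algorithm. In the range of Corollary 2, an algorithm that shares no randomness between users is optimal up to polylogarithmic factors. The effect does not appear for a single pair of users [13].

Two questions remain. The first is the complexity when $m$ is much smaller than $n^3$. For constant $\varepsilon$ it lies between $\Omega(m^{7/6})$ and $\tilde O(m\min\{\sqrt n,m\})$. The second is the complexity when every entry is written only once. Our masks need a second update, so that case calls for a different argument.
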